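\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,url}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\Fp}{\mathcal{F}_{peft}}
\newcommand{\Ff}{\mathcal{F}_{full}}

\title{Cover or Integrate? A One-Integral Proof That Parameter-Efficient Fine-Tuning Is a Strict Subset of Full Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter-Efficient Fine-Tuning (PEFT) controls the $d$ weights of a model through $k<d$ trainable parameters. The main theorem of Liu et al.\ (2025) says that the weights it can reach form a strict, measure-zero subset of those available to Full Fine-Tuning (FFT). Their proof cites Sard's theorem, and the standard self-contained proof covers the reachable set by small cubes. We give a proof with one integral. We write down a function on weight space that is integrable because $k<d$, and that is infinite at every reachable point because $\int_0^1 dt/t=\infty$. The device comes from classical potential theory. The proof needs no covering, compactness or mean value inequality, and it uses nothing about the PEFT map beyond the definition of a derivative. We also deduce a dimension bound and a condition under which the inclusion of function classes is strict.
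\end{abstract}

\section{Introduction}

FFT may move every weight of a pretrained model. PEFT methods such as LoRA~\cite{lora} and BitFit~\cite{bitfit} train a short vector $\Phi\in\R^k$ and turn it into a weight update $g(\Phi)\in\R^d$. Liu et al.~\cite{liu} ask what this restriction costs. Their Theorem~1, the headline result of their abstract and their first listed contribution, says that PEFT is a strict subset of FFT. Its content, made explicit in their appendix, is that a continuously differentiable map $g:\R^k\to\R^d$ with $k<d$ has an image of Lebesgue measure zero, and so is not surjective.

They obtain this from Sard's theorem~\cite{sard}. When $k<d$ the derivative is nowhere onto, so every value of $g$ is a critical value, and the case of Sard's theorem being cited is the assertion itself. The proof to improve on is therefore the textbook proof of that case. It makes $g$ uniformly Lipschitz on compact pieces, subdivides each piece, and adds up the volumes of a cover~\cite{gualtieri,grain}.

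We use a different expression of $k<d$: \emph{the singularity $\|z\|^{-k}$ is integrable near the origin in $\R^d$, but not in $\R^k$.} Place a copy of this singularity at each point $g(\Phi)$ and average over $\Phi$. By the first fact, the average is finite almost everywhere. By the second, it is infinite on the image of $g$. Our contributions are the following:

\begin{itemize}[leftmargin=*]
\item We prove the theorem of Liu et al., including its measure-zero conclusion, from these two facts (Theorem~\ref{thm:main}). The entire proof is Appendix~\ref{proof:main}. It needs no hypothesis on the rank or continuity of the derivative.
\item We show that the same argument bounds the dimension of the reachable set by $k$ (Theorem~\ref{thm:dim}).
\item We give a checkable condition under which PEFT misses a function of the input, and not only a weight vector (Theorem~\ref{thm:fun}).
\end{itemize}

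\section{Birds-eye View of the Problem}

\paragraph{Full Fine-Tuning} selects any weight vector $\theta\in\R^d$ for a model $f(x;\theta)$. Its function class is $\Ff=\{f(\cdot\,;\theta):\theta\in\R^d\}$.

\paragraph{Parameter-Efficient Fine-Tuning} is modeled in~\cite{liu} by pretrained weights $\theta_0$ and a map $g:\R^k\to\R^d$, where $1\le k<d$:
\begin{equation}\label{eq:peft}
\theta_\Phi=\theta_0+g(\Phi),\qquad f(x;\theta_0;\Phi)=f(x;\theta_\Phi),\qquad \Fp=\{f(\cdot\,;\theta_0;\Phi):\Phi\in\R^k\}.
\end{equation}
We write $\Img(g)=g(\R^k)$. Call $g$ \emph{pointwise Lipschitz} if for each $a\in\R^k$ there are $C,r>0$, which may depend on $a$, such that
\begin{equation}\label{eq:lip}
\|g(\Phi)-g(a)\|\le C\|\Phi-a\|\qquad\text{whenever }\|\Phi-a\|<r.
\end{equation}
Such a map is continuous. Every differentiable map is pointwise Lipschitz, since the definition of the derivative gives \eqref{eq:lip} with $C=\|Dg(a)\|+1$.

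\paragraph{Integration} enters through two standard facts. The first is Tonelli's theorem: a Borel function with values in $[0,\infty]$ may be integrated against two $\sigma$-finite Borel measures on Euclidean spaces in either order~\cite[Theorem~8.8]{rudin}. The second is the radial formula for Borel $h\ge0$,
\begin{equation}\label{eq:radial}
\int_{\R^m}h(\|z\|)\,dz=c_m\int_0^\infty h(t)\,t^{m-1}\,dt.
\end{equation}
We use the maximum norm throughout. Then $c_m=m2^m$, and \eqref{eq:radial} only restates that the cube $\{\|z\|\le t\}$ has volume $(2t)^m$. In particular, it does not rest on any theorem about differentiable maps.

\section{Theory}

We first state the subset theorem (Theorem~\ref{thm:main}). We then make precise the sense in which the reachable set is low-dimensional (Theorem~\ref{thm:dim}), and pass from weights to functions (Theorem~\ref{thm:fun}). The last two results are supplements, and the proof of the first does not use them.

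\begin{theorem}\label{thm:main}
\emph{(Strict Subset in Weight Space)}
Let $1\le k<d$, and let $g:\R^k\to\R^d$ be differentiable, or merely pointwise Lipschitz. Then $\{\theta_\Phi:\Phi\in\R^k\}$ has Lebesgue measure zero in $\R^d$, and $g$ is not surjective. Moreover, $\Fp\subseteq\Ff$ (proof in Appendix~\ref{proof:main}).
\end{theorem}

For continuously differentiable $g$ this is Theorem~1 of~\cite{liu}, together with the measure-zero statement in its proof. Continuity alone would not suffice, because of space-filling curves.

\begin{theorem}\label{thm:dim}
\emph{(Dimension Upper Bound)}
Under the hypotheses of Theorem~\ref{thm:main}, $\Img(g)$ has Hausdorff dimension at most $k$ (proof in Appendix~\ref{proof:dim}).
\end{theorem}

Liu et al.\ also describe $\Img(g)$ as an embedded submanifold when $g$ has full rank. That description is not part of their theorem statement, and it can fail. The curve $g(t)=(\sin t,\sin 2t)$ has nonzero derivative everywhere, but it passes through the origin with the two independent velocities $(1,2)$ and $(-1,2)$. Theorem~\ref{thm:dim} is a substitute that always holds.

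\begin{theorem}\label{thm:fun}
\emph{(Strict Subset in Function Space)}
Let $g$ be as in Theorem~\ref{thm:main}, and let $f(x;\theta)\in\R^m$ be locally Lipschitz in $\theta$ for each $x$. Suppose there are inputs $x_1,\dots,x_{k+1}$ and output coordinates $j_1,\dots,j_{k+1}$ such that the image of
\[
E(\theta)=\bigl(f_{j_1}(x_1;\theta),\dots,f_{j_{k+1}}(x_{k+1};\theta)\bigr)
\]
has positive measure in $\R^{k+1}$. Then $\Fp\subsetneq\Ff$.

Such inputs and coordinates exist if $f(x;\theta)=W\psi(x;\eta)$ with $\theta=(W,\eta)$ and a free output matrix $W$, and if for some $\eta$ the feature vectors $\psi(x;\eta)$ span a space of dimension $\rho>k/m$ (proof in Appendix~\ref{proof:fun}).
\end{theorem}

Some hypothesis on $f$ is needed here, because different weights may define the same function. For $f(x;\theta)=(\theta_1+\dots+\theta_d)x$ and $g(\Phi)=(\Phi,0,\dots,0)$, the two function classes are equal. For arbitrary models, ``strict subset'' must therefore refer to weights, as it does in the proof in~\cite{liu}.

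\section{Comparison Between the Proofs}

The simplest earlier self-contained proof known to us is the covering argument, found for example in \cite[Lemma~3.15]{gualtieri} and \cite[Lemma~C.5]{grain}. For continuously differentiable $g$ it has five steps.
\begin{enumerate}[leftmargin=*]
\item Write $\R^k$ as a countable union of compact cubes, and reduce to one cube $Q$.
\item Bound $Dg$ on $Q$, using compactness and the continuity of $Dg$.
\item Apply the mean value inequality to get one Lipschitz constant on all of $Q$.
\item Cut $Q$ into $n^k$ subcubes, and enclose the image of each in a cube of side $O(1/n)$.
\item Add the volumes to get $O(n^{k-d})$, and let $n\to\infty$.
\end{enumerate}
Steps 1--3 are there because a cover at a fixed scale needs a constant that works at all points at once. Our proof shows that a function $U$ equals $+\infty$ at each point of the image. This conclusion is unaffected by positive constant factors, so the constant in \eqref{eq:lip} may vary arbitrarily from point to point, and steps 1--3 disappear. Steps 4 and 5 are replaced by the two radial integrals \eqref{eq:finite} and \eqref{eq:infinite}. Table~\ref{tab:compare} lists the ingredients.

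\begin{table}[ht]
\centering
\caption{Ingredients of the two self-contained proofs.}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
 & Covering proof & This paper\\
\midrule
Continuity of the derivative & yes & no\\
Reduction to compact pieces & yes & no\\
Extreme value theorem & yes & no\\
Mean value inequality & yes & no\\
Subdivision, cover and limit in the mesh & yes & no\\
Volume of a cube & yes & yes, as \eqref{eq:radial}\\
Tonelli's theorem & no & once\\
\bottomrule
\end{tabular}
\end{table}

If $g$ is only differentiable, $Dg$ may be unbounded on $Q$ and step 2 fails. The covering proof is then repaired by a further countable decomposition according to the local constants~\cite[Lemma~7.25]{rudin}. The proof by one integral applies unchanged.

\section{Related Work}

\paragraph{Expressivity of Parameter-Efficient Fine-Tuning}
The setting \eqref{eq:peft} and the subset theorem are taken from Liu et al.~\cite{liu}. Zeng and Lee~\cite{zeng} study the rank at which LoRA can represent a given target model. Li et al.~\cite{atlas} treat PEFT methods as smooth maps into weight space, and study the dimensions and singular points of their images. The evaluation map in Theorem~\ref{thm:fun} is the one underlying the batch functional dimension of Grigsby et al.~\cite{grigsby}.

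\paragraph{Null Images and Potentials}
That $\Img(g)$ is null is the classical easy case of Sard's theorem. The pointwise Lipschitz version follows from \cite[Lemma~7.25]{rudin}, and the dimension bound is also standard~\cite{mattila}. We claim no novelty for the statements of Theorems~\ref{thm:main} and~\ref{thm:dim}. Showing that a set is small by exhibiting a potential that is infinite on it is the idea behind polar sets; see Landkof~\cite{landkof}, and Sj\"odin~\cite{sjodin} for Riesz and more general kernels. The closest precedent for our argument is the familiar observation that a uniformly charged segment in $\R^3$ has infinite Newtonian potential along itself. Our contribution is to use this device as a complete proof of the subset theorem, by putting the charge on the parameter space and taking the exponent to be exactly $k$. We know of no earlier write-up of this proof, although an argument this short may be folklore.

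\section*{Conclusion}

The weights reachable by PEFT lie where an explicit integrable function is infinite, so they have measure zero. This proves the subset theorem of Liu et al.\ from the definition of a derivative and one exchange of integrals. Applied to $k+1$ outputs of the model, the same theorem also separates the function classes whenever FFT can vary those outputs freely.

\appendix

\section{Limitations}

Our proof assumes the Lebesgue integral, whereas the covering proof needs only the definition of a null set from measure theory. Like the original theorem, ours applies to PEFT methods that can be written in the form \eqref{eq:peft}.

We do not reprove Theorems 2--5 of~\cite{liu}, which are separate claims. At least two of them fail as printed. The following examples use the notation of that paper.
\begin{itemize}[leftmargin=*]
\item For its Theorem~2, take two scalar layers with identity activations and $W_{0,1}=W_{0,2}=\Phi_1=\Phi_2=1$, so that $M=L=1$. Then $|f(x)-f_0(x)|=3|x|$, while the stated bound is $2|x|$.
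\item For its Theorem~4, take $H=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, $P=\epsilon=(1,0)^T$ and $\nabla_\theta\mathcal L=0$. The stated formulas give $\Delta\mathcal L_{peft}=\frac14$ and $\Delta\mathcal L_{full}=\frac12\epsilon^TH^{-1}\epsilon=\frac13$, so the difference claimed to be positive is negative.
\end{itemize}

\section{Proofs}

\subsection{Strict Subset in Weight Space}\label{proof:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K(z)=\|z\|^{-k}e^{-\|z\|}$ on $\R^d$, with $K(0)=\infty$, and define
\begin{equation}\label{eq:U}
U(y)=\int_{\R^k}K\bigl(y-g(\Phi)\bigr)\,e^{-\|\Phi\|}\,d\Phi,\qquad y\in\R^d.
\end{equation}
The integrand is nonnegative, and it is Borel in $(y,\Phi)$ because $g$ is continuous.

\emph{$U$ is finite almost everywhere.} Integrate in $y$ first, using Tonelli's theorem, translation invariance and \eqref{eq:radial}. Since $k<d$,
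\begin{equation}\label{eq:finite}
\int_{\R^d}U(y)\,dy=\Bigl(c_d\int_0^\infty t^{d-k-1}e^{-t}\,dt\Bigr)\int_{\R^k}e^{-\|\Phi\|}\,d\Phi<\infty.
\end{equation}

\emph{$U$ is infinite on $\Img(g)$.} Let $y=g(a)$. By \eqref{eq:lip}, for $\|\Phi-a\|<r$ the integrand in \eqref{eq:U} is at least $b\,\|\Phi-a\|^{-k}$, where $b=C^{-k}e^{-Cr-\|a\|-r}>0$. Hence, by \eqref{eq:radial},
\begin{equation}\label{eq:infinite}
U(y)\ge b\,c_k\int_0^r\frac{dt}{t}=\infty.
\end{equation}

So $\Img(g)$ and its translate $\theta_0+\Img(g)$ have measure zero, and $g$ is not surjective. The inclusion $\Fp\subseteq\Ff$ is immediate from \eqref{eq:peft}.
\end{proof}

\subsection{Dimension Upper Bound}\label{proof:dim}

We use Frostman's lemma~\cite[Theorem~8.8]{mattila}. It states that if a Borel set $S\subseteq\R^d$ has positive $s$-dimensional Hausdorff measure, then there are a finite Borel measure $\mu$ with $\mu(S)>0$ and a constant $A$ such that $\mu\{y:\|y-z\|\le t\}\le At^s$ for all $z\in\R^d$ and $t>0$.

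\begin{proof}[Proof of Theorem~\ref{thm:dim}]
The set $S=\Img(g)$ is a countable union of compact sets, so it is Borel. If its dimension exceeded $k$, Frostman's lemma would give such a measure $\mu$ with $s>k$. For every $z\in\R^d$,
\[
\int K(y-z)\,d\mu(y)\le\int_0^\infty\mu\{y:\|y-z\|^{-k}>u\}\,du\le\mu(\R^d)+A\int_1^\infty u^{-s/k}\,du.
\]
This bound is finite and independent of $z$, so Tonelli's theorem gives $\int U\,d\mu<\infty$. But $U=\infty$ on $S$ by \eqref{eq:infinite}, and $\mu(S)>0$. This is a contradiction.
\end{proof}

\subsection{Strict Subset in Function Space}\label{proof:fun}

\begin{proof}[Proof of Theorem~\ref{thm:fun}]
The map $\Phi\mapsto E(\theta_0+g(\Phi))$ from $\R^k$ to $\R^{k+1}$ is pointwise Lipschitz, because $g$ is pointwise Lipschitz and $E$ is locally Lipschitz. By Theorem~\ref{thm:main}, its image is null. Since $E(\R^d)$ is not null, some $\theta$ satisfies $E(\theta)\ne E(\theta_\Phi)$ for every $\Phi$. The function $f(\cdot\,;\theta)$ then differs from each member of $\Fp$ at one of the inputs $x_i$.

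For the last assertion, fix the given $\eta$ and choose $\rho$ inputs whose feature vectors $v_1,\dots,v_\rho$ are linearly independent. The linear map $W\mapsto(Wv_1,\dots,Wv_\rho)$ is onto $\R^{m\rho}$, and $m\rho\ge k+1$. Keeping any $k+1$ of its coordinates gives an evaluation map $E$ that is onto $\R^{k+1}$.
\end{proof}

\end{document}
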